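\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{\textbf{Insensitizing Controls for Stochastic Parabolic Systems with Gradient Noise: A Sharp Condition on the Coupling Graph}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear stochastic parabolic systems whose noise contains the gradients of the unknowns. Draw an arrow $j\to i$ when the gradient of the $j$-th unknown enters the noise of the $i$-th equation, $i\ne j$. We assume stochastic parabolicity, and that the diffusion matrices and the diagonal gradient noise are Lipschitz in space and $\frac13$-H\"older in time. The other coefficients are only bounded and adapted. If no two arrows are consecutive, the system is observable from every open set in every time. Sentinels with state and gradient observations can then be insensitized by localized drift controls, provided that the sources decay exponentially at $t=0$ and that every component is controlled and observed in a common ball free of gradient observations. In dimension at least two, every other graph carries a counterexample: there is an arbitrarily small deterministic gradient noise for which, with suitable bounded random lower-order terms, both unique continuation and insensitization fail. This noise is $C^{1,\alpha}$ for two equations coupled in both directions, and $C^\infty$ for a chain of three equations. On the three-dimensional torus, unique continuation fails for three heat equations with a constant gradient noise.
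\end{abstract}

\section{Introduction and Main Results}

Fix a bounded domain $G\subset\R^N$ with smooth boundary $\Gamma$, a time $T>0$ and an integer $n\geq1$, and put $Q=(0,T)\times G$. Let $W$ be a real Brownian motion and $\{\mathcal F_t\}$ its augmented filtration. The subscript $\mathcal F$ marks spaces of progressively measurable processes. We write $\|\cdot\|$ for the $L^2$ norm in space and $\langle\cdot,\cdot\rangle$ for the corresponding pairing.

For $y=(y_1,\dots,y_n)$, set
\[
(\cA y)_i=\nabla\cdot(A_i\nabla y_i)+\sum_{j=1}^n\big(B_{ij}\cdot\nabla y_j+a_{ij}y_j\big),\qquad
(\cB y)_i=\sum_{j=1}^n\big(S_{ij}\cdot\nabla y_j+b_{ij}y_j\big).
\]
The $A_i$ are symmetric $N\times N$ matrices, $B_{ij}$ and $S_{ij}$ take values in $\R^N$, and $a_{ij}$, $b_{ij}$ are real. All of them may be random and depend on $(t,x)$. Given an open set $G_0\subset G$, we study
\begin{equation}\label{sys}
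\begin{cases}
dy=(\cA y+\xi+\chi_{G_0}u)\,dt+(\cB y+v)\,dW(t)&\text{in }Q,\\
y=0&\text{on }(0,T)\times\Gamma,\\
y(0)=\tau q_0&\text{in }G.
\end{cases}
\end{equation}
The source $\xi$, the drift control $u$ and the diffusion control $v$ belong to $L^2_{\mathcal F}(0,T;L^2(G;\R^n))$, and $\tau q_0$ is an unknown perturbation. For weights $\beta_i\ge0$ and open sets $\cO_i,\cO_i'\subset G$, possibly empty, the sentinel is
\[
\Phi=\frac12\sum_{i=1}^n\beta_i\,\E\iint_Q\big(\chi_{\cO_i}y_i^2+\chi_{\cO_i'}|\nabla y_i|^2\big)\,dx\,dt .
\]
The controls \emph{insensitize} $\Phi$ if $\partial_\tau\Phi|_{\tau=0}=0$ for every $q_0\in L^2(G;\R^n)$. The perturbation $q=\partial_\tau y$ solves
\begin{equation}\label{q}
dq=\cA q\,dt+\cB q\,dW(t)\ \text{ in }Q,\qquad q=0\ \text{ on }(0,T)\times\Gamma,\qquad q(0)=q_0 .
\end{equation}

Boulite, Elgrou and Rhandi \cite{BER} solved this problem for $n=2$ and $S_{ij}=0$. In \cite[Remark 1.3]{BER} they explain why they exclude gradients from the noise: in the Carleman estimate, such a term is one power of the large parameter too big to be absorbed. A diffusion control cannot simply cancel the term, since no control appears in \eqref{q}. We determine when this obstruction belongs to the method and when it belongs to the equation.

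The answer is expressed through the \emph{noise graph}. Its vertices are $1,\dots,n$, and for $i\neq j$ it contains the arrow $j\to i$ if $S_{ij}\not\equiv0$. The diagonal fields $S_{ii}$ create no arrows.

\medskip\noindent\textbf{Assumptions.}
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item All coefficients are bounded and progressively measurable. There is a constant $C$ such that each $F\in\{A_i,S_{ii}\}$ satisfies, almost surely,
\[
|F(t,x)-F(t',x')|\le C\big(|x-x'|+|t-t'|^{1/3}\big).
\]
\item There is $\nu>0$ such that, for all $\zeta_1,\dots,\zeta_n\in\R^N$,
\[
2\sum_iA_i\zeta_i\cdot\zeta_i-\sum_i\Big|\sum_jS_{ij}\cdot\zeta_j\Big|^2\ge\nu\sum_i|\zeta_i|^2 .
\]
\item The noise graph has no two consecutive arrows $l\to j\to i$. In particular, it has no cycle $i\to j\to i$.
\item There is a ball $\omega\Subset G_0$ such that $\omega\subset\cO_i$ and $\omega\cap\cO_i'=\emptyset$ whenever $\beta_i>0$.
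\item We have $n=2$ and $\beta_1=0<\beta_2$. In $(0,T)\times\omega$, the coefficients $B_{21}$, $S_{21}$, $b_{21}$ vanish, and either $a_{21}\ge a_0$ or $-a_{21}\ge a_0$, for a constant $a_0>0$.
\end{enumerate}
For two equations, (A3) says that at least one of $S_{12}$, $S_{21}$ vanishes. Assumption (A4) is the geometric condition of \cite{BER}, in the form in which it is used there. Assumption (A5) serves only to reduce the number of controls.

Under (A1)--(A2), we have $2\langle\cA w,w\rangle+\|\cB w\|^2\le-\frac\nu2\|\nabla w\|^2+C\|w\|^2$ for $w\in H^1_0$. Hence \eqref{sys} and \eqref{q} have unique solutions in $L^2_{\mathcal F}(\Omega;C([0,T];L^2))\cap L^2_{\mathcal F}(0,T;H^1_0)$; see \cite{KR}.

The first two theorems are positive.

\begin{thm}[Observability]\label{T1}
Assume \textnormal{(A1)--(A3)}, and let $\omega\subset G$ be nonempty and open. There is $C>0$ such that every solution of \eqref{q} satisfies
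\begin{equation}\label{obs}
\E\|q(t_2)\|^2\le e^{C/(t_2-t_1)}\,\E\int_{t_1}^{t_2}\!\!\int_\omega|q|^2\,dx\,dt,\qquad 0\le t_1<t_2\le T .
\end{equation}
\end{thm}

\begin{thm}[Insensitizing controls]\label{T2}
Assume \textnormal{(A1)--(A4)}, and that either all $\beta_i$ are positive or \textnormal{(A5)} holds. There are $M,C>0$ such that, whenever $\E\iint_Qe^{M/t}|\xi|^2<\infty$, the sentinel is insensitized by controls with $v=0$ and
\[
\E\iint_Q|u|^2\,dx\,dt\le C\,\E\iint_Qe^{M/t}|\xi|^2\,dx\,dt .
\]
Under \textnormal{(A5)} one can also take $u_2=0$.
\end{thm}

The fields $S_{ij}$ need not be tangent to $\Gamma$, and their size is limited only by (A2). The next theorem shows what happens without (A3).

\begin{thm}[Counterexamples]\label{T3}
Let $N\ge2$ and $\alpha\in(0,1)$. Consider either of the following cases:
\begin{enumerate}[(a)]
\item $n=2$, the noise graph is $1\to2\to1$, and $S_{ij}\in C_c^{1,\alpha}(G)$;
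\item $n=3$, the noise graph is $1\to2\to3$, and $S_{ij}\in C_c^\infty(G)$.
\end{enumerate}
In each case there is a system satisfying \textnormal{(A1)--(A2)}, with $b_{ij}=0$ and random $a_{ij}$, $B_{ij}$, which has the following properties.
\begin{enumerate}[(i)]
\item The $A_i$ are smooth, deterministic, and independent of $t$ and $i$. They equal the identity if $N=2$. The $S_{ij}$ are deterministic and independent of $t$. They can be taken arbitrarily small in $C^{1,\alpha}$ in case (a), and in any given $C^k$ in case (b).
\item Some solution of \eqref{q} is, almost surely and for every $t\in[0,T]$, nonzero and supported in a fixed compact subset of $G$.
\item For prescribed $\beta_i>0$, the system can be chosen together with regions satisfying \textnormal{(A4)}, a source $\xi\in C_c^\infty(Q;\R^n)$ and a datum $q_0$, so that $\partial_\tau\Phi|_{\tau=0}=1$ for all controls $(u,v)$.
\end{enumerate}
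On the flat torus $\mathbb T^3$, there is a system with graph $1\to2\to3$, with $A_i=I$, arbitrarily small \emph{constant} $S_{ij}$ and bounded adapted $a_{ij},B_{ij}$, which has a nonzero solution vanishing on a fixed open set for all times.
\end{thm}

Together these results classify the coupling graphs.

\begin{thm}[Classification]\label{T4}
Let $N\ge2$, and let $\mathcal E$ be a directed graph without loops on $\{1,\dots,n\}$. Call a system admissible if it satisfies \textnormal{(A1)--(A2)} and its noise graph is contained in $\mathcal E$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\mathcal E$ has no two consecutive arrows.
\item Every admissible system satisfies \eqref{obs} for every nonempty open $\omega$.
\item For every admissible system and nonempty open $\omega$, a solution of \eqref{q} which vanishes almost surely in $(0,T)\times\omega$ is zero.
\item For every admissible system, all $\beta_i>0$, all regions satisfying \textnormal{(A4)} and every $\xi\in C_c^\infty(Q;\R^n)$, there are insensitizing controls $(u,v)$.
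\end{enumerate}
\end{thm}

Insensitizing controls go back to Lions \cite{Lions}, and the basic exact result for the heat equation is due to de Teresa \cite{dT}. Stochastic versions appear in \cite{YS,Liu,BER}. They rest on Carleman estimates such as those of \cite{BRT,TZ,Liu,BBEM}, which handle noise of order zero. Among recent works, the Kalman condition of Fadili \cite{Fad} concerns constant couplings of order zero, and the lifting method of L\"u and Wang \cite{LW} assumes a bounded noise operator.

Huang and Liu \cite{HL} showed that one localized drift control may fail to steer a stochastic heat equation to zero. That is a failure of observability for a \emph{backward} equation. Theorem~\ref{T3} concerns the \emph{forward} equation with all its components observed, for which observability always holds when the noise has order zero.

Several deterministic ideas enter our proofs. The regularity class in (A1), and localization at the scale set by the convexity of the weight, come from Koch and Tataru \cite{KT}. The commutator calculus for quadratic weights goes back to Tr\`eves \cite{Tr}. Giving different powers of the parameter to different components is common for systems; see \cite{FGT} for non-diagonalizable diffusion matrices. The telescoping argument is due to L.~Miller \cite{LM}. Gluing modes of increasing frequency is the classical route to non-uniqueness \cite{Plis,KM,Hor}.

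Two steps are specific to the present problem. One is the identity \eqref{key}, which treats the gradient noise as part of the principal operator. The other is the construction, in Section~\ref{S5}, of adapted modes whose size is controlled on \emph{every} Brownian path, as bounded coefficients require.

\begin{rmk}
The drift in Theorem~\ref{T3} has to be random. If $A_i$, $a_{ij}$ and $B_{ij}$ are deterministic, then $\E q$ solves the system without noise. Theorem~\ref{T1} applied to $\E q$ then gives unique continuation for any noise graph.
\end{rmk}

\begin{rmk}
Theorem~\ref{T4} concerns the whole class \textnormal{(A1)--(A2)}, and a particular system may be observable although \textnormal{(A3)} fails. We do not decide whether case (a) can occur with $C^\infty$ noise, or whether \textnormal{(A3)} is necessary when $N=1$. In Theorem~\ref{T3}(iii), one of the observation regions is disconnected.
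\end{rmk}

Section~\ref{S2} introduces the adjoint system. Sections~\ref{S3} and~\ref{S4} contain the Carleman estimate and the observability inequalities, including Theorem~\ref{T1}. Section~\ref{S5} constructs compactly supported solutions, and Section~\ref{S6} completes the proofs.

\section{From Insensitizing Control to the Adjoint System}\label{S2}

Put $(\cC q)_i=\beta_i\big(\chi_{\cO_i}q_i-\nabla\cdot(\chi_{\cO_i'}\nabla q_i)\big)$. For a solution $q$ of \eqref{q}, let $(h,H)$ solve
\begin{equation}\label{h}
dh=-(\cA^*h+\cB^*H+\cC q)\,dt+H\,dW(t),\qquad h=0\ \text{ on }(0,T)\times\Gamma,\qquad h(T)=0 .
\end{equation}
The coercivity stated above makes this equation well posed for sources in $L^2_{\mathcal F}(0,T;H^{-1})$, with $h\in L^2_{\mathcal F}(0,T;H^1_0)$ and $H\in L^2_{\mathcal F}(0,T;L^2)$; see \cite{DM}. Write $\cN(t)=\E\|q(t)\|^2$. The energy estimates for \eqref{q} and \eqref{h} give, for $t\le t'\le T$,
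\begin{equation}\label{en}
\cN(t')+\E\|h(t)\|^2+\E\int_t^T\big(\|q\|_{H^1}^2+\|h\|_{H^1}^2+\|H\|^2\big)\le C\,\cN(t).
\end{equation}

\begin{prop}
Under \textnormal{(A1)--(A2)}, for all $\xi,u,v$ and $q_0$,
\begin{equation}\label{dual}
\partial_\tau\Phi|_{\tau=0}=\E\iint_Q\big[(\xi+\chi_{G_0}u)\cdot h+v\cdot H\big]\,dx\,dt .
\end{equation}
\end{prop}

\begin{proof}
Let $y^0$ be the state for $\tau=0$. Then $y=y^0+\tau q$, so the derivative equals $\E\int_0^T\langle\cC q,y^0\rangle\,dt$. Apply It\^o's formula to $\langle y^0,h\rangle$, which vanishes at $t=0$ and $t=T$. The terms containing $\cA$ and $\cB$ cancel, and \eqref{dual} remains.
\end{proof}

\section{Carleman Estimates with Gradient Noise}\label{S3}

\subsection{Weight Functions}

Fix balls $\omega_1\Subset\omega_2\Subset\omega_3\Subset\omega\Subset G$. By \cite{FI}, there is $\psi\in C^4(\overline G)$ with $0<\psi\le1$ in $G$, $\psi=0$ on $\Gamma$, and $\nabla\psi\neq0$ in $\overline G\setminus\omega_1$. For $\lambda\ge\mu\ge2$, let
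\[
\phi(r)=\lambda e^{\mu r}-\mu\log r,\qquad s=\phi'(\psi),\qquad\kappa=\phi''(\psi).
\]
For $r\ge2/\lambda$ we have $\phi'\ge\frac12\mu\lambda e^{\mu r}\ge\mu/r$ and $\phi''=\mu^2\lambda e^{\mu r}+\mu r^{-2}$. Therefore, on $\{\psi\ge2/\lambda\}$,
\begin{equation}\label{wt}
s\ge\frac{\mu\lambda}2,\qquad \mu s\le\kappa\le\frac{5s^2}{\mu},\qquad\kappa\ge\frac{\mu}{\psi^2},\qquad|\phi'''(\psi)|\le3\mu^{-1/2}\kappa^{3/2}.
\end{equation}
On an interval $[t_1,t_2]\subset[0,T]$, we use the weight
\begin{equation}\label{time}
\varphi(t,x)=\phi(\psi(x))+\vartheta(t),\qquad\text{where }|\vartheta'|\le\lambda^2,\quad|\vartheta''|\le\lambda^3,
\end{equation}
and the notation
\[
\cI(d,w)=\E\iint e^{2\varphi}s^d\kappa\,\big(s^2w^2+|\nabla w|^2\big)\,dx\,dt .
\]
The logarithm in $\phi$ strengthens the estimate near $\Gamma$. This will be used in Section~\ref{S4}.

\subsection{An Estimate for Constant Coefficients}

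In this subsection only, $s$ and $\kappa$ are positive numbers. Let $e$ be a unit vector, and suppose that
\begin{equation}\label{modelhyp}
|\gamma|\le s^2,\qquad \rho s\ge1,\qquad\kappa\rho\le s/4 .
\end{equation}
In particular $\kappa\le s^2$. Put
\[
\varphi_0=\gamma t+s\,e\cdot x+\frac\kappa2(e\cdot x)^2,\qquad\|w\|_0^2=\E\int_{t_0}^{t_0'}\!\!\int_{\R^N}e^{2\varphi_0}|w|^2\,dx\,dt .
\]

\begin{lm}\label{model}
Let the symmetric matrix $A$ and the vector $S$ be bounded, $\mathcal F_{t_0}$-measurable and independent of $(t,x)$, with $2A-S\otimes S\ge\nu I$. Let $w\in L^2_{\mathcal F}(t_0,t_0';H^1)$ vanish at $t_0$ and $t_0'$ and solve
\[
dw=\big(\nabla\cdot(A\nabla w)+f+\nabla\cdot F\big)\,dt+(S\cdot\nabla w+g)\,dW,
\]
where $w,f,F,g$ are square integrable and supported in $\{|x|\le\rho\}$. Then
\[
\kappa\big(s^2\|w\|_0^2+\|\nabla w\|_0^2\big)\le C\mathcal R,\qquad\mathcal R:=\|f\|_0^2+s^2\|F\|_0^2+s^2\|g\|_0^2 .
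\]
The constant depends only on $N$, $\nu$ and the bounds on $A$ and $S$.
\end{lm}

\begin{proof}
\textbf{Step 1. An operator identity.}
Let $p=s+\kappa\,e\cdot x$ and $D=\nabla-pe$, so that $D^*=-\nabla-pe$. Then
\[
[D_j,D_k]=0,\qquad[D_j^*,D_k]=2\kappa e_je_k .
\]
Define
\[
P=D\cdot AD+\gamma,\qquad K=S\cdot D,\qquad\Pi=P+P^*+K^*K,\qquad R=2e\cdot AD+(S\cdot e)K^* .
\]
The commutation relations give $[D_j^*,\Pi]=2\kappa e_jR$ and $[e\cdot AD^*,R]=4\kappa(e\cdot Ae)^2$. Hence
\[
[K^*,\Pi]=2\kappa(S\cdot e)R,\qquad[P^*,\Pi]=4\kappa R\,(e\cdot AD^*)+8\kappa^2(e\cdot Ae)^2 .
\]
Since $\Pi P+P^*\Pi+K^*\Pi K-\Pi^2=[P^*,\Pi]+[K^*,\Pi]K$, we obtain
\begin{equation}\label{key}
\Pi P+P^*\Pi+K^*\Pi K=\Pi^2+2\kappa RR^*+8\kappa^2(e\cdot Ae)^2 .
\end{equation}

\textbf{Step 2. Low frequencies.}
Let the subscript $\eps\in(0,1]$ denote mollification in $x$ at the scale $\eps/s$. Mollification commutes with the equation. The mollified functions are supported in $\{|x|\le2\rho\}$, where $s/2\le p\le3s/2$. The process $z=e^{\varphi_0}w_\eps$ is smooth in $x$ and solves
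\[
dz=(Pz+\tilde f)\,dt+(Kz+\tilde g)\,dW,\qquad\tilde f=e^{\varphi_0}(f_\eps+\nabla\cdot F_\eps),\quad\tilde g=e^{\varphi_0}g_\eps .
\]
Apply It\^o's formula to $\langle\Pi z,z\rangle$. By \eqref{key} and the relation $\Pi K=K\Pi+2\kappa(S\cdot e)R^*$,
\[
\E\int\big(\|\Pi z\|^2+2\kappa\|R^*z\|^2\big)dt\le-\E\int\Big(2\langle\Pi z,\tilde f+K^*\tilde g\rangle+4\kappa(S\cdot e)\langle R^*z,\tilde g\rangle+\langle\Pi\tilde g,\tilde g\rangle\Big)dt .
\]
Moreover $\langle R^*z,z\rangle=-\big(2e\cdot Ae+(S\cdot e)^2\big)\int pz^2\,dx$, so $\|R^*z\|\ge\frac12\nu s\|z\|$. Young's inequality gives
\[
\kappa s^2\|w_\eps\|_0^2\le C\,\E\int\big(\|\tilde f\|^2+\|\nabla\tilde g\|^2+s^2\|\tilde g\|^2\big)dt\le C\eps^{-2}\mathcal R .
\]
In the last inequality we used that $e^{\varphi_0}$ changes by a bounded factor over distances $1/s$.

\textbf{Step 3. High frequencies.}
It\^o's formula for $\int e^{2\varphi_0}w^2\,dx$ and parabolicity give
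\[
\|\nabla w\|_0^2\le C\big(s^2\|w\|_0^2+s^{-2}\mathcal R\big).
\]
Consequently $\|w-w_\eps\|_0^2\le C\eps^2s^{-2}\|\nabla w\|_0^2\le C\eps^2\big(\|w\|_0^2+s^{-4}\mathcal R\big)$. Fix $\eps$ small, and combine these bounds with Step 2 and $\kappa\le s^2$.
\end{proof}

\subsection{The Carleman Estimate for the System}

Put $d_i=1$ if an arrow of the noise graph leaves $i$, and $d_i=0$ otherwise. By (A3),
\begin{equation}\label{d}
j\to i\quad\Longrightarrow\quad d_j=1\ \text{ and }\ d_i=0 .
\end{equation}

\begin{thm}\label{carl}
Assume \textnormal{(A1)--(A3)}. There are $C,\mu_0$ such that the following holds for all $\lambda\ge\mu\ge\mu_0$ and all weights \eqref{time}. Let $w\in L^2_{\mathcal F}(t_1,t_2;H^1(G;\R^n))$ be supported in
\[
[t_1+1/\lambda,\,t_2-1/\lambda]\times\big(\{\psi\ge8/\lambda\}\setminus\omega_2\big),
\]
and let $dw=(\cA w+f)\,dt+(\cB w+g)\,dW$, with square integrable $f,g$ supported in the same set. Then
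\begin{equation}\label{carlest}
\sum_i\cI(d_i,w_i)\le C\sum_i\E\iint e^{2\varphi}s^{d_i}\big(f_i^2+s^2g_i^2\big)\,dx\,dt .
\end{equation}
\end{thm}

\begin{proof}
In Steps 1--3 we treat one scalar equation,
\[
dw=\big(\nabla\cdot(A\nabla w)+f\big)\,dt+(S\cdot\nabla w+g)\,dW,\qquad(A,S)=(A_i,S_{ii}).
\]
By (A2), $2A-S\otimes S\ge\nu I$. We introduce a number $\Lambda\ge1$ and take $\mu$ large in terms of $\Lambda$. Constants $C$ are independent of $\Lambda$, $\mu$ and $\lambda$.

\textbf{Step 1. Boxes.}
For $x_0\in\{\psi\ge4/\lambda\}\setminus\omega_1$, let
\[
\rho=\Lambda\kappa(x_0)^{-1/2},\qquad\tau_0=\rho/s(x_0),\qquad Q_0=(t_0,t_0+\tau_0)\times B(x_0,\rho).
\]
By \eqref{wt}, the quantities $\rho/\psi$, $\rho|\nabla\log s|$ and $|\nabla_{x_0}\rho|$ are $O(\Lambda\mu^{-1/2})$. For large $\mu$ the ball therefore lies in $G$, and $\psi$, $s$, $\kappa$ vary on it by a factor at most $2$. Also $\tau_0\le1/\lambda$, so a box that meets the support of $w$ lies in $(t_1,t_2)\times G$.

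Let $\varphi_0$ be the quadratic weight centered at $x_0$ with direction $\nabla\psi/|\nabla\psi|$, slope $s|\nabla\psi|$ and convexity $\kappa|\nabla\psi|^2$, all taken at $x_0$, and with $\gamma=\vartheta'(t_0)$. By \eqref{wt} and \eqref{time}, these parameters satisfy \eqref{modelhyp} for large $\mu$. By Taylor's formula, $\varphi-\varphi_0$ differs from a constant on $Q_0$ by at most
\[
C\big(s\rho^2+\kappa\rho^3+\mu^{-1/2}\kappa^{3/2}\rho^3+\lambda^3\tau_0^2\big)\le C\Lambda^3\mu^{-1/2}\le1 .
\]

\textbf{Step 2. Freezing the coefficients.}
Let $\chi_0\in C_c^\infty(Q_0)$ be a rescaling of a fixed cutoff, equal to $1$ on the concentric box of half the size. Let $A^0,S^0$ be the values of $A,S$ at $(t_0,x_0)$; they are $\mathcal F_{t_0}$-measurable. Then $w^0=\chi_0w$ solves the equation of Lemma~\ref{model} with coefficients $A^0,S^0$ and
\begin{gather*}
f^0=\chi_0f+w\,\partial_t\chi_0-\nabla\chi_0\cdot A\nabla w,\qquad F^0=(A-A^0)\nabla w^0-wA\nabla\chi_0,\\
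g^0=\chi_0g+(S-S^0)\cdot\nabla w^0-w\,S\cdot\nabla\chi_0 .
\end{gather*}
By (A1), on $Q_0$,
\[
|f^0|^2+s^2|F^0|^2+s^2|g^0|^2\le C(f^2+s^2g^2)+C\big[\rho^{-2}+s^2\rho^2+s^2\tau_0^{2/3}\big]\big(s^2w^2+|\nabla w|^2\big).
\]
Since $s\le\kappa/\mu$, the bracket is at most $C\kappa\big(\Lambda^{-2}+\Lambda^2\mu^{-2}+\Lambda^{2/3}\mu^{-4/3}\big)\le C\kappa\Lambda^{-2}$.

\textbf{Step 3. Summation.}
Apply Lemma~\ref{model}, replace $\varphi_0$ by $\varphi$, and multiply by $s(x_0)^d$ with $d\in\{0,1\}$. Integrate over $(t_0,x_0)$ against $\rho^{-N}\tau_0^{-1}dx_0\,dt_0$. Consider a point of the support of $w$. By Step 1, the boxes containing it have total mass at most $C$, and those whose half-size box contains it have total mass at least $1/C$. Hence
\[
\cI(d,w)\le C\,\E\iint e^{2\varphi}s^d(f^2+s^2g^2)+C\Lambda^{-2}\cI(d,w).
\]
We fix $\Lambda$ so as to absorb the last term.

\textbf{Step 4. The couplings.}
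Apply Step 3 to $w_i$ with $d=d_i$, treating all remaining terms of the system as sources. The terms with $a_{ij},B_{ij},b_{ij}$ contribute at most
\[
C\,\E\iint e^{2\varphi}s\,\big(s^2|w|^2+|\nabla w|^2\big)\le\frac C\mu\sum_j\cI(d_j,w_j).
\]
By \eqref{d}, an arrow $j\to i$ contributes at most
\[
C\,\E\iint e^{2\varphi}s^2|\nabla w_j|^2\le\frac C\mu\,\cI(1,w_j)=\frac C\mu\,\cI(d_j,w_j).
\]
Both contributions are absorbed for large $\mu$.
\end{proof}

\section{Observability Inequalities}\label{S4}

We use the following form of the argument in \cite{LM}.

\begin{lm}\label{tele}
Let $\cN\ge0$ be bounded and $o\ge0$ integrable on $[0,T]$. Suppose that, for some $C_0\ge1$,
\begin{equation}\label{star}
\cN(t_2)\le e^{C_0\lambda}\int_{t_1}^{t_2}o\,dt+e^{-\lambda}\cN(t_1)\qquad\text{whenever }t_1<t_2,\quad\lambda\ge\frac{C_0}{t_2-t_1}.
\end{equation}
Then $\cN(t_2)\le e^{C/(t_2-t_1)}\int_{t_1}^{t_2}o\,dt$, with $C=C_0^2(C_0+1)$.
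\end{lm}

\begin{proof}
Let $\tau_j=t_1+\big(\frac{C_0}{C_0+1}\big)^j(t_2-t_1)$ and $\lambda_j=C_0/(\tau_j-\tau_{j+1})$. Then $(C_0+1)\lambda_j=C_0\lambda_{j+1}$, so
\[
e^{-C_0\lambda_j}\cN(\tau_j)-e^{-C_0\lambda_{j+1}}\cN(\tau_{j+1})\le\int_{\tau_{j+1}}^{\tau_j}o\,dt .
\]
Sum over $j\ge0$.
\end{proof}

Theorem~\ref{carl} applies only to functions supported away from $\Gamma$. The boundary condition will enter through an energy estimate in a layer of width comparable to $1/\lambda$. This is why the noise needs no condition at the boundary.

\begin{proof}[Proof of Theorem~\ref{T1}]
We may assume that $\omega\Subset G$ is a ball. It suffices to prove \eqref{star} with $o=\E\int_\omega|q|^2dx$. Fix $\mu=\mu_0$, so that $\lambda\le s\le C\lambda$. Let $\delta=t_2-t_1$, let $\bar t$ be the midpoint of $(t_1,t_2)$, and put
\[
\vartheta(t)=-K\lambda\,\frac{(t-\bar t)^2}{\delta^2},\qquad K=32(e^\mu+1).
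\]
We take $\lambda\ge C_0/\delta$, where $C_0$ is large and is chosen last. Then $\lambda$ is large, \eqref{time} holds, and $|\vartheta'|\le K\lambda^2/C_0$. On $[8/\lambda,1]$, the function $\phi$ is increasing and $0\le\phi\le\lambda e^\mu$.

\textbf{Step 1. Cutting off.}
Let $\chi=\chi_1(t)\chi_2(\lambda\psi)\chi_3(x)$, with smooth cutoffs chosen as follows:
\begin{itemize}
\item $\chi_1=1$ for $|t-\bar t|\le\delta/4$, and $\chi_1=0$ for $|t-\bar t|\ge\delta/3$;
\item $\chi_2=0$ on $[0,8]$, and $\chi_2=1$ on $[9,\infty)$;
\item $\chi_3=0$ on $\omega_2$, and $\chi_3=1$ outside $\omega_3$.
\end{itemize}
Theorem~\ref{carl} applies to $w=\chi q$, with
\[
f_i=q_i\partial_t\chi-2A_i\nabla\chi\cdot\nabla q_i-q_i\nabla\cdot(A_i\nabla\chi)-\sum_jq_jB_{ij}\cdot\nabla\chi,\qquad g_i=-\sum_jq_jS_{ij}\cdot\nabla\chi .
\]
Write $\cI=\sum_i\cI(d_i,w_i)$ and $\hat q_i=\lambda^{d_i/2}q_i$, and set
\begin{align*}
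\mathcal J&=\lambda^2e^{2\phi(9/\lambda)}\,\E\iint_{\{\lambda\psi\le9\}}e^{2\vartheta}\chi_1^2\big(\lambda^2|\hat q|^2+|\nabla\hat q|^2\big),\\
\mathcal R&=e^{C\lambda}\int_{t_1}^{t_2}o\,dt+e^{(2e^\mu+1-K/8)\lambda}\,\cN(t_1).
\end{align*}
On the right of \eqref{carlest}, derivatives of $\chi_2$ contribute at most $C\mathcal J$, because $d_j\ge d_i$ whenever $S_{ij}\not\equiv0$. Derivatives of $\chi_3$ are bounded by the first term of $\mathcal R$, by the local energy inequality
\[
\E\int_{|t-\bar t|\le\delta/3}\int_{\omega_3}|\nabla q|^2\le\frac C\delta\int_{t_1}^{t_2}o\,dt .
\]
The derivative of $\chi_1$ is supported where $2\vartheta\le-K\lambda/8$. By \eqref{en}, its contribution is bounded by the second term of $\mathcal R$. Thus
\begin{equation}\label{IJ}
\cI\le C\mathcal J+\mathcal R .
\end{equation}

\textbf{Step 2. The boundary layer.}
By \eqref{d}, $\hat q$ solves a system of the form \eqref{q} with the same $A_i$ and $S_{ii}$. Its off-diagonal gradient noise is $\lambda^{-1/2}S_{ij}$, and its lower-order coefficients are $O(\lambda^{1/2})$. It therefore satisfies (A2) with $\nu/2$ for large $\lambda$.

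Let $L\ge9$. Take a cutoff $\zeta$ equal to $1$ for $\lambda\psi\le L$ and to $0$ for $\lambda\psi\ge2L$, with $|\nabla\zeta|\le C\lambda/L$. It\^o's formula for $e^{2\vartheta}\chi_1^2\|\zeta\hat q\|^2$ gives
\[
\E\iint e^{2\vartheta}\chi_1^2|\nabla(\zeta\hat q)|^2\le C\,\E\iint e^{2\vartheta}\Big[\chi_1^2|\nabla\zeta|^2+(\lambda+|\vartheta'|)\chi_1^2\zeta^2+|\chi_1'|\Big]|\hat q|^2,
\]
with $C$ independent of $L$. Hardy's inequality gives $\|\zeta\hat q/\psi\|\le C\|\nabla(\zeta\hat q)\|$. If $C_0$ is large in terms of $L$, this absorbs the middle term on the right. It also controls $\lambda^2|\hat q|^2$ on $\{\lambda\psi\le9\}$. Hence
\[
\mathcal J\le C\lambda^4L^{-2}e^{2\phi(9/\lambda)}\,\E\iint_{\{L\le\lambda\psi\le2L\}}e^{2\vartheta}\chi_1^2|\hat q|^2+\mathcal R .
\]
On $\{L\le\lambda\psi\le2L\}$ we have $w=\chi_1q$, $\kappa s^2\ge\lambda^4/(4L^2)$ and $\phi(\psi)\ge\phi(9/\lambda)+L-9$. It follows that
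\[
\mathcal J\le Ce^{-2L}\cI+\mathcal R .
\]
Fix $L$ large. Together with \eqref{IJ}, this gives $\cI+\mathcal J\le C\mathcal R$.

\textbf{Step 3. Conclusion.}
For $|t-\bar t|\le\delta/8$ we have $2\vartheta\ge-K\lambda/32$. The quantities $\cI$, $\mathcal J$ and $\int o$ together control $q$ on all of $G$. By \eqref{en},
\[
\delta\,\cN(t_2)\le C\int_{|t-\bar t|\le\delta/8}\cN(t)\,dt\le Ce^{K\lambda/32}\mathcal R .
\]
Since $C/\delta\le e^\lambda$ and $2e^\mu+2-3K/32\le-1$, we obtain \eqref{star}.
\end{proof}

\begin{prop}\label{obsh}
Under the assumptions of Theorem~\ref{T2}, let $h^\circ=h$ if all $\beta_i>0$, and $h^\circ=h_1$ under \textnormal{(A5)}. There are $M,C>0$ such that, for every $q_0$,
\[
\E\iint_Qe^{-M/t}|h|^2\,dx\,dt\le C\,\E\int_0^T\!\!\int_\omega|h^\circ|^2\,dx\,dt .
\]
\end{prop}

\begin{proof}
Let $\delta=t_2-t_1>0$, and normalize $\cN(t_1)=1$. By \eqref{en}, the processes $q,\nabla q,h,\nabla h,H$ have norm at most $C$ in $L^2(\Omega\times(t_1,t_2)\times G)$. Let $Z_l$, $0\le l\le6$, be the cylinder $(t_1,t_2)\times\omega$ shrunk about its center by the factor $2^{-l}$. Let $|\cdot|_l$ be the norm of $L^2(\Omega\times Z_l)$. We write $X\leadsto Y$ if $|Y|_{l+1}^2\le C\delta^{-1}|X|_l$ for $0\le l\le5$.

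As in \cite{dT,BER}, we apply It\^o's formula to quadratic expressions multiplied by a cutoff $\zeta\in C_c^\infty(Z_l)$, with $\zeta\ge0$ and $\zeta=1$ on $Z_{l+1}$. By (A4), $(\cC q)_i=\beta_iq_i$ in $\omega$.

The expression $\zeta|h|^2$ produces the integral of $\zeta$ times
\[
2\sum_iA_i\nabla h_i\cdot\nabla h_i-2\sum_{i,j}H_i\,S_{ij}\cdot\nabla h_j+|H|^2 .
\]
By (A2), this form is positive definite in $(\nabla h,H)$. Every other term contains an undifferentiated factor $h$. Hence $h\leadsto(h,\nabla h,H)$.

The expression $\zeta h_iq_i$ produces $\zeta\beta_iq_i^2$, and every other term contains one of $h,\nabla h,H$. Hence $(h,\nabla h,H)\leadsto q_i$ whenever $\beta_i>0$. If all $\beta_i$ are positive, we have thus passed from $h$ to $q$ in two steps.

Under (A5), the equation of $h_1$ involves $(h_2,H_2)$ in $\omega$ only through $a_{21}h_2$. Likewise, the equation of $q_2$ involves $q_1$ only through $a_{21}q_1$. The expressions $\zeta h_1^2$ and $\zeta q_2^2$ therefore produce positive definite forms in $(\nabla h_1,H_1)$ and in $\nabla q_2$. Their other terms contain $h_1$ and $q_2$, respectively. The expression $\zeta h_1h_2$ produces $\zeta a_{21}h_2^2$ and terms containing $h_1$, $\nabla h_1$ or $H_1$. The expression $\zeta q_1q_2$ produces $\zeta a_{21}q_1^2$ and terms containing $q_2$ or $\nabla q_2$. Thus
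\[
h_1\leadsto(h_1,\nabla h_1,H_1)\leadsto h\leadsto(h,\nabla h,H)\leadsto q_2\leadsto(q_2,\nabla q_2)\leadsto q .
\]

Put $o=\E\int_\omega|h^\circ|^2dx$. Apply Theorem~\ref{T1} on $Z_6$, use \eqref{en}, and undo the normalization. In both cases there is $\eta\in(0,1)$ such that
\[
\cN(t_2)\le e^{C/\delta}\Big(\int_{t_1}^{t_2}o\,dt\Big)^{\eta}\cN(t_1)^{1-\eta}.
\]
By Young's inequality, this implies \eqref{star}. Lemma~\ref{tele} gives $\cN(t)\le e^{M/t}\int_0^to$. Finally $\E\|h(t)\|^2\le C\cN(t)$ by \eqref{en}.
\end{proof}

\section{Compactly Supported Solutions}\label{S5}

The notation of Sections~\ref{S3} and~\ref{S4} is no longer in force. We first take $N=2$ and $A_i=I$, and use polar coordinates $(r,\theta)$. After a translation and a parabolic rescaling, $G$ contains $\{r\le3\}$.

The first component of the solution is built from radial heat waves with decay rates $s_k\to\infty$. Switching from one wave to the next creates an error that is too large for a bounded potential. We cover each switch by an angular mode, which is much larger than both waves at the switch and much smaller a short distance away. The gradient noise is what makes such modes possible.

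\subsection{Scales and Noise}

Fix $\delta,\iota\in(0,\frac1{10}]$ with $8\iota\le1-\alpha$, and let $s_0$ be large in terms of $\delta$ and $\iota$. Constants may depend on $\delta$, $\iota$ and $T$. They never depend on $k$ or on the Brownian path, and until the gluing in Section~\ref{glue} they do not depend on $s_0$. Define
\[
\ell_k=s_k^{-1/2},\qquad\sigma_k=s_k^{1/2+\iota},\qquad\Lambda_k=\sigma_k\ell_k=s_k^\iota,\qquad s_{k+1}=s_k+\sigma_k .
\]
If $2^j\le s_k<2^{j+1}$, put $\eps_k=2^{-j(1/2-2\iota)}$. Then
\begin{equation}\label{scales}
s_k\eps_k\asymp s_k^\iota\sigma_k,\qquad\eps_k^2\sigma_k\le C,\qquad\eps_k^2\le C\ell_k^{1+\alpha}.
\end{equation}

Place the intervals $I_k=[r_k-4\ell_k,r_k+6\ell_k]$ from left to right, starting at $r=1$. The gap after $I_k$ has length $\ell_k$, increased by $j^{-2}$ if $s_k<2^j\le s_{k+1}$. Since $\sum\ell_k=\sum\sigma_ks_k^{-1-\iota}\le Cs_0^{-\iota}$, the intervals accumulate at some $r_*<2$. On $I_k$ we use the variable $X=(r-r_k)/\ell_k\in[-4,6]$.

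The noise is
\[
\cB q=\delta\,\eta(r)\,\mathsf M(r)\,\partial_\theta q,\qquad
\mathsf M=\begin{pmatrix}1&\eps^2\\1&1\end{pmatrix}\ \ (n=2),\qquad
\mathsf M=\begin{pmatrix}1-2\eps&0&0\\1&1-\eps&0\\0&1&1\end{pmatrix}\ \ (n=3).
\]
Here $\eta\in C_c^\infty((\frac12,3);[0,1])$ equals $1$ on $[1,2]$. The function $\eps=\eps(r)$ is constant for $r\le1$ and zero for $r\ge r_*$. In between it is defined as follows.
\begin{itemize}
\item For $n=3$, $\eps=\eps_k$ on $I_k$, and $\eps$ changes smoothly in the long gaps only. Its $l$-th derivative in the $j$-th long gap is $O(j^{2l}2^{-j(1/2-2\iota)})$, so $\mathsf M$ is $C^\infty$.
\item For $n=2$, on $I_k$ we set $\eps=2\eps_k$ for $X\le2$ and $\eps=\eps_k$ for $X\ge3$, with a smooth monotone transition. In the next gap, $\eps$ moves to $2\eps_{k+1}$ over a length $\ell_k$. By \eqref{scales}, $|(\eps^2)'|\le C\ell_k^\alpha$ and $|(\eps^2)''|\le C\ell_k^{\alpha-1}$ on these transitions, so $\mathsf M$ is $C^{1,\alpha}$.
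\end{itemize}
These norms of $\mathsf M$ are bounded independently of $\delta$ and $s_0$, so the noise is small with $\delta$. Since $|\cB q|\le9\delta|\nabla q|$, assumption (A2) holds.

Finally, let $p_k(r)=c_ke^{-s_kr}$, where $c_0=1$ and the other $c_k$ are determined by $p_{k+1}(r_k)=p_k(r_k)$. On $I_k$ we have $p_{k+1}=p_ke^{-\Lambda_kX}$.

\subsection{The Angular Modes}

\begin{lm}\label{bump}
For each $k$ there is an adapted $\R^n$-valued process $U=U^k$ on the annulus $\{r\in I_k\}$, with deterministic initial value, such that $dU=(\Delta U+F)\,dt+\cB U\,dW$. Almost surely, for all $t$,
\begin{align}
|F|&\le C|\nabla U_n|&&\text{for }-3\le X\le5,\label{P1}\\
|U_n|+|\nabla U_n|&\ge e^{\Lambda_k/2}p_k&&\text{for }|X|\le\tfrac14,\label{P2}\\
|U|+|\nabla U|&\le e^{-\Lambda_k/2}\min(p_k,p_{k+1})&&\text{for }X\in[-3,-2]\cup[4,5].\label{P3}
\end{align}
Moreover,
\begin{equation}\label{P4}
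\|U(0)\|^2+\E\int_0^T\|U\|_{H^1}^2\,dt\le e^{C\sqrt{s_k}}\,p_k(r_k)^2 .
\end{equation}
\end{lm}

\begin{proof}
We drop the index from $s_k,\ell_k,\sigma_k,\Lambda_k$. Primes denote derivatives in $r$, except on functions of $X$.

\textbf{Step 1. Common setting.}
We look for $U=\Re(e^{im\theta}z(t,r))$ with an integer $m$. On $z$, the Laplacian acts as $\Delta_m=\partial_r^2+r^{-1}\partial_r-m^2r^{-2}$, and the noise acts as $i\delta m\mathsf M$.

Let $\lambda_*=1$ if $n=3$, and $\lambda_*=1+2\eps_k$ if $n=2$. This is the largest eigenvalue of $\mathsf M(r_k)$. Put
\[
\mu=\delta m\lambda_*,\qquad\varkappa(r)=\big(m^2r^{-2}-\tfrac12\mu^2\big)^{1/2},\qquad\mathcal D=\Delta_m+\tfrac12\mu^2=\partial_r^2+r^{-1}\partial_r-\varkappa^2 .
\]
Choose $m\asymp s$ so that $\varkappa(r_k)=s-\sigma+O(1)$. On $I_k$ we then have
\begin{equation}\label{rate}
\varkappa=s-\sigma+O(s^{1/2}),\qquad\varkappa^2=s^2-2s\sigma+O(s^{3/2}).
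\end{equation}
For a deterministic function $a(r)$, It\^o's formula shows that $z^0=ae^{i\mu W}$ solves
\begin{equation}\label{z0}
dz^0=\big(\Delta_mz^0-e^{i\mu W}\mathcal Da\big)\,dt+i\mu z^0\,dW .
\end{equation}
If $a=p_ke^{\Lambda\Theta(X)}$ for a fixed smooth function $\Theta$, then
\begin{equation}\label{amp}
\frac{a'}a=-s+\sigma\Theta',\qquad\frac{a''}a-\varkappa^2=2s\sigma(1-\Theta')+O(s^{3/2}).
\end{equation}

We also need the interior gradient estimate for the heat equation, at the scale $1/s$. Suppose that $\partial_tw=w''+r^{-1}w'+Vw+f$, with $|V|\le Cs^2$ and $w(0)=0$. Then
\begin{equation}\label{grad}
|w'(t,r)|\le C\sup\big\{s|w|+s^{-1}|f|\big\},
\end{equation}
where the supremum is taken over $[0,t]\times[r-1/s,r+1/s]$.

\textbf{Step 2. Three equations.}
Here $\eps=\eps_k$ on $I_k$. The vectors
\[
v^0=(0,0,1),\qquad v^1=(0,-\eps,1),\qquad v^2=(2\eps^2,-2\eps,1)
\]
satisfy $\mathsf Mv^j=(1-j\eps)v^j$ and
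\begin{equation}\label{cancel}
v^0-2v^1+v^2=(2\eps^2,0,0).
\end{equation}
Fix a smooth $\Theta$ with $\Theta=1+X$ for $X\le3$ and $\Theta=-10$ for $X\ge4$. Let $a=p_ke^{\Lambda\Theta}$, $z^0=ae^{i\mu W}$ and $f=-e^{i\mu W}\mathcal Da$. By \eqref{amp}, $|f|\le Cs\sigma a$.

For $j=1,2$, put $\mu_j=(1-j\eps)\mu$, and solve on $I_k$
\[
dz^j=(\Delta_mz^j+f)\,dt+i\mu_jz^j\,dW,
\]
with zero initial and boundary values. The function $w=e^{-i\mu_jW}z^j$ satisfies, path by path,
\[
\partial_tw=(\mathcal D-\gamma_j)w+e^{-i\mu_jW}f,\qquad\gamma_j=\tfrac12(\mu^2-\mu_j^2)\asymp s^\iota\,s\sigma .
\]
Since $|\mathcal Da|+|f|\le Cs\sigma a$, a suitable multiple of $s^{-\iota}a$ is a barrier for the real and imaginary parts of $w$. The maximum principle and \eqref{grad} give
\begin{equation}\label{junk}
|z^j|+s^{-1}|(z^j)'|\le Cs^{-\iota}a\qquad\text{for }-3\le X\le5 .
\end{equation}

Set $z=z^0v^0-2z^1v^1+z^2v^2$. By \eqref{z0} and \eqref{cancel}, it solves the system with the drift error $(2\eps^2f,0,0)$. By \eqref{scales}, this gives $|F|\le Csa$.

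By \eqref{junk}, the third component of $z$ is $z^0(1+O(s^{-\iota}))$, and its radial derivative is $-sz^0(1+O(s^{-\iota}))$. Thus $\partial_rU_3$ controls the cosine of the phase $m\theta+\mu W$, and $\partial_\theta U_3$ controls its sine. Hence, for $-3\le X\le5$,
\[
|\nabla U_3|\ge sa/C,\qquad|U|+|\nabla U|\le Csa .
\]
This proves \eqref{P1}. We have $\Theta\ge\frac34$ for $|X|\le\frac14$, $\Theta\le-1$ on $[-3,-2]$, and $\Theta\le-X-5$ on $[4,5]$. Since $e^{\Lambda}$ grows faster than every power of $s$, \eqref{P2} and \eqref{P3} follow.

\textbf{Step 3. Two equations: an exact solution.}
Solve $g'=g^2-g/r-\varkappa^2$ leftwards from the right end of $I_k$, starting from $g=\varkappa$. For a large constant $C$, the derivative $(g-\varkappa)'$ is positive where $g=\varkappa+C$ and negative where $g=\varkappa-C$. Hence $|g-\varkappa|\le C$ on $I_k$. The function $a=p_k(r_k)e^{\Lambda}\exp(-\int_{r_k}^rg)$ then satisfies
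\[
\mathcal Da=0,\qquad a\asymp p_ke^{\Lambda(1+X)},
\]
where the second relation follows from \eqref{rate}.

Let $\chi(X)$ be a cutoff equal to $1$ for $X\le1$ and to $0$ for $X\ge2$. On its support, $v^+=(2\eps_k,1)$ is an eigenvector of $\mathsf M$ for the eigenvalue $\lambda_*$. Put $f=e^{i\mu W}\mathcal D(\chi a)$, and solve on $I_k$
\[
dw=(\Delta_mw+fv^+)\,dt+i\delta m\mathsf Mw\,dW,
\]
with zero initial and boundary values. By \eqref{z0}, $z=\chi ae^{i\mu W}v^++w$ solves the system with $F=0$. In particular \eqref{P1} holds.

\textbf{Step 4. Two equations: a pathwise bound.}
Fix a smooth $\Theta$ with $\Theta=2X$ for $X\le3$ and $\Theta=-10$ for $X\ge4$, and put $\bar a=p_ke^{\Lambda\Theta}$. The source $f$ is supported in $1\le X\le2$, so $|f|\le Cs^2\bar a$. The vector $Y=\bar a^{-1}(w_1/\eps,\,w_2)$ solves
\[
dY=\Big[Y''+bY'+\Big(\frac{\bar a''}{\bar a}-\frac{m^2}{r^2}\Big)Y+R_1Y'+R_0Y+\frac f{\bar a}\binom11\Big]dt+i\delta m\begin{pmatrix}1&\eps\\\eps&1\end{pmatrix}Y\,dW .
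\]
Here $b=r^{-1}+2\bar a'/\bar a$. Since $\eps'/\eps=O(s^{1/2})$ and $\eps''/\eps=O(s)$, the matrices $R_1,R_0$ satisfy $|R_1|\le Cs^{1/2}$ and $|R_0|\le Cs^{3/2}$.

The functions $e^{-i\delta m(1\pm\eps)W}(Y_1\pm Y_2)$ solve a parabolic system without stochastic integrals. Its coefficients are smooth in $r$ and H\"older continuous in $t$, so they are classical solutions on each path. The following computation is therefore valid pointwise.

The noise matrix for $Y$ is skew-Hermitian, so $V=|Y|^2$ has no martingale part. After absorbing the term with $R_1$ into $-2|Y'|^2$, we find
\[
\partial_tV\le V''+bV'+2\Big[\frac{\bar a''}{\bar a}-\frac{m^2}{r^2}+\frac{\delta^2m^2}2(1+\eps)^2+Cs^{3/2}\Big]V+Cs^2V^{1/2}.
\]
The bracket is at most $-s\sigma$ throughout $I_k$. For $X\le3$, this follows from \eqref{amp}, because $\Theta'=2$ and $1+\eps\le\lambda_*$. For $X\ge3$ we have $\eps=\eps_k$. The bracket is then at most $Cs\sigma-\delta^2m^2\eps_k$, and \eqref{scales} applies. The maximum principle gives $V^{1/2}\le Cs$, and hence
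\[
|w|\le Cs\,p_ke^{\Lambda\Theta}.
\]

For $|X|\le\frac14$ it follows that $|z_2|\ge p_k(e^{3\Lambda/4}/C-Cse^{\Lambda/2})$. Since $|U_2|+|\nabla U_2|\ge|z_2|$, we get \eqref{P2}.

Near $[-3,-2]\cup[4,5]$, the function $\eps$ is constant and $f=0$. There, \eqref{grad} applies to $e^{-i\delta m(1\pm\eps)W}(w_1/\eps\pm w_2)$ and gives $|w'|\le Cs^2\bar a$. Together with the bounds on $a$ and $a'=-ga$, this proves \eqref{P3}.

Finally, for both values of $n$, the explicit part of $z$, its derivative and the source $f$ are bounded by $e^{C\sqrt s}p_k(r_k)$ on $I_k$. The energy estimate on the annulus gives \eqref{P4}.
\end{proof}

\subsection{Gluing}\label{glue}

\begin{prop}\label{compact}
In both cases there is a solution of $dq=(\Delta q+F)\,dt+\cB q\,dW$ with deterministic initial value such that, almost surely,
\begin{equation}\label{ineq}
|F|\le C\big(|q|+|\nabla q|\big),\qquad q=(1,0,\dots,0)\ \text{ for }r\le\tfrac12,\qquad q=0\ \text{ for }r\ge2 .
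\end{equation}
\end{prop}

\begin{proof}
Let $K_0$ be the modified Bessel function, and set
\[
P_k=c_k\sqrt{s_k}\,\Re\big[e^{2is_k^2t}K_0\big((1+i)s_kr\big)\big].
\]
These functions solve the heat equation. They are radial, so the noise does not act on them. Both $K_0(\zeta)$ and $-K_0'(\zeta)$ equal $\sqrt{\pi/(2\zeta)}\,e^{-\zeta}(1+O(1/|\zeta|))$. Since $\Re\zeta$ and $\Re((1+i)\zeta)$ together control $|\zeta|$, we get
\begin{equation}\label{passive}
|P_k|+s_k^{-1}|\partial_rP_k|\asymp p_k\qquad\text{for }\tfrac12\le r\le2 .
\end{equation}

Define $P$ on $\{\frac12\le r<r_*\}$ by starting with $P_0$ and passing from $P_k$ to $P_{k+1}$ with a cutoff in the zone $|X|\le\frac14$ of $I_k$. Let $\chi_k$ be a cutoff in $X$, equal to $1$ on $[-2,4]$ and supported in $(-3,5)$. With $e_1,\dots,e_n$ the standard basis, put
\[
q=\big(\zeta_1+(1-\zeta_1)P\big)e_1+\zeta_2e_2+\sum_k\chi_kU^k\quad\text{for }r<r_*,\qquad q=0\quad\text{for }r\ge r_* .
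\]
Here $\zeta_1,\zeta_2$ are smooth and radial. We take $\zeta_1=1$ for $r\le0.6$ and $\zeta_1=0$ for $r\ge0.7$. The function $\zeta_2$ equals $1$ on $[0.6,0.7]$ and is supported in $(0.5,0.8)$.

Radial cutoffs commute with $\cB$, so all errors lie in the drift. They are of four kinds.
\begin{itemize}
\item For $r\le1$, $q$ is smooth and deterministic. By \eqref{passive} and the choice of $\zeta_2$, $|q|+|\nabla q|$ is bounded below there.
\item For $-2\le X\le4$, we have $q_n=U_n^k$. The error of $U^k$ is at most $C|\nabla q_n|$ by \eqref{P1}.
\item For $|X|\le\frac14$, the switch from $P_k$ to $P_{k+1}$ produces an error at most $Cs_k^2e^{\Lambda_k/4}p_k$. By \eqref{P2}, this is at most $|q_n|+|\nabla q_n|$.
\item For $X\in[-3,-2]\cup[4,5]$, let $p=\min(p_k,p_{k+1})$. By \eqref{P1} and \eqref{P3}, the function $\chi_kU^k$, its gradient and its error are at most $Cs_ke^{-\Lambda_k/2}p$. By \eqref{passive}, $|q_1|+|\nabla q_1|\ge p/C$.
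\end{itemize}
This proves the inequality in \eqref{ineq}.

It remains to check the equation across $r=r_*$. For $1\le j\le k$ we have $s_j(r_j-r_{j-1})\ge s_{j-1}^{1/2}\ge s_k^{-\iota}\sigma_{j-1}$. Summing over $j$ gives
\[
p_k(r_k)\le p_0(r_0)\exp\big(-s_k^{-\iota}(s_k-s_0)\big).
\]
This decay dominates $e^{C\sqrt{s_k}}$. Now $q$ is a series of compactly supported pieces, each of which solves the equation in $G$ with its own drift error. By \eqref{P4} and \eqref{passive}, the $L^2$ norms of their initial values and errors are summable. By the energy estimate, the series converges in the solution space, and its sum solves the equation.
\end{proof}

\section{Proof of the Main Results}\label{S6}

\begin{proof}[Proof of Theorem~\ref{T2}]
Consider the linear space of adapted processes $h^\circ|_{(0,T)\times\omega}$ obtained as $q_0$ varies. By Proposition~\ref{obsh}, the functional
\[
h^\circ|_{(0,T)\times\omega}\longmapsto-\E\iint_Q\xi\cdot h\,dx\,dt
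\]
is well defined, and its squared norm is at most $C\,\E\iint_Qe^{M/t}|\xi|^2$. The Riesz theorem represents it by an element $u$ of the closure of this space in $L^2_{\mathcal F}(0,T;L^2(\omega))$. Extend $u$ by zero outside $\omega$. Under (A5), use it as the first component of the control and set $u_2=0$. With $v=0$, the right side of \eqref{dual} vanishes for every $q_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
\textbf{Step 1. Dimension two.}
Take $q$ and $F$ from Proposition~\ref{compact}, and define
\begin{equation}\label{coef}
a_{ij}=\frac{F_i\,q_j}{|q|^2+|\nabla q|^2},\qquad B_{ij}=\frac{F_i\,\nabla q_j}{|q|^2+|\nabla q|^2},
\end{equation}
with the value zero where the denominator vanishes. These coefficients are bounded and progressively measurable, and $q$ solves \eqref{q}. This proves (i) and (ii) for $N=2$.

\textbf{Step 2. Flat coordinates and higher dimensions.}
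Section~\ref{S5} also applies to the flat operator $\partial_r^2+\partial_\theta^2$. One deletes the terms $r^{-1}\partial_r$ and $g/r$, replaces $m^2r^{-2}$ by $m^2$, and takes $P_k=p_k\cos(2s_k^2t-s_kr)$. All estimates are unchanged.

For $N\ge3$, embed $\mathbb T^{N-1}$ in a ball of $G$ as a hypersurface of iterated revolution. Choose a collar $\mathbb T^{N-1}\times(0,4)$ whose normal coordinate $r$ increases outwards, and let $\theta$ be one of the angles. Transport the flat solution and its noise to the collar. Extend the solution by $e_1$ inside and by $0$ outside.

For $\frac12\le r\le3$, the transported flat Laplacian equals $\nabla\cdot(A\nabla)$ plus a first-order operator with bounded coefficients. Extend $A$ to a smooth positive definite matrix equal to $I$ outside the collar. The inequality in \eqref{ineq} is preserved, and (A2) holds for small $\delta$. Formula \eqref{coef} gives (i) and (ii).

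\textbf{Step 3. Constant noise on $\mathbb T^3$.}
Use coordinates $(r,\theta,\theta')\in(\R/2\pi\mathbb Z)^3$, and set
\[
\cB q=\delta\begin{pmatrix}1&0&0\\1&1&0\\0&1&1\end{pmatrix}\partial_\theta q-\delta\begin{pmatrix}2&0&0\\0&1&0\\0&0&0\end{pmatrix}\partial_{\theta'}q .
\]
In Step 2 of Lemma~\ref{bump}, replace $e^{im\theta}$ by $e^{i(m\theta+m'\theta')}$, where $m'=\lceil m\eps_k\rceil$. The noise acts on this mode as $i\delta m\mathsf M$, with $\eps=m'/m\asymp\eps_k$. The operator $\mathcal D$ acquires the term $-m'^2=O(s^{1+4\iota})$, which preserves the bound $|\mathcal Da|\le Cs\sigma a$. The rest of the flat construction is the same. Since $\cB$ contains no derivative in $r$, we may extend $q$ evenly in $r$. The resulting solution vanishes for $2\le|r|\le\pi$, and \eqref{coef} supplies the coefficients.

\textbf{Step 4. Failure of insensitization.}
In the systems of Steps 1 and 2 there is a ball $D=\{|x-x_0|<\varrho\}$ near which $q=e_1$, $A_i=I$, and all other coefficients vanish. We modify the system inside $D$ only. Let
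\[
\zeta=(\varrho^2-|x-x_0|^2)_+^5,\qquad h_2=(T-t)^2\zeta,\qquad q_2=-\beta_2^{-1}(\partial_t+\Delta)h_2,\qquad a_{21}=(\partial_t-\Delta)q_2 .
\]
The coefficient $a_{21}$ is bounded. Since $q_1=1$ in $D$, the modified $q$ solves \eqref{q} for any choice of $B_{21}$ in $D$.

Let $h_1=c(t)\zeta^2$, where $c(T)=0$ and $c'\int_D\zeta^2=-\int_Da_{21}h_2$. The radial function
\[
\Psi=(\partial_t+\Delta)h_1+a_{21}h_2
\]
has mean zero on $D$ and satisfies $|\Psi|\le Ch_2$. Let $J$ be the radial vector field whose outward component at distance $r$ from $x_0$ is
\[
r^{1-N}\int_0^r\Psi\,\rho^{N-1}d\rho=-r^{1-N}\int_r^\varrho\Psi\,\rho^{N-1}d\rho .
\]
Then $\nabla\cdot J=\Psi$. The first expression gives $|J|\le Ch_2$ near $x_0$, and the second gives it near $\partial D$. So $B_{21}=J/h_2$ is bounded, and in $D$
\[
-(\partial_t+\Delta)h_1=a_{21}h_2-\nabla\cdot(B_{21}h_2),\qquad-(\partial_t+\Delta)h_2=\beta_2q_2 .
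\]

Let $\omega_*\subset G$ be a nonempty open set on which $q$ vanishes, and choose
\[
G_0=G\setminus\overline D,\qquad\cO_2=\omega_*\cup D,\qquad\cO_i=\omega_*\ \ (i\ne2),\qquad\cO_i'=\emptyset .
\]
Then (A4) holds. Extend $h_1,h_2$ by zero, and put $h_3=0$ if $n=3$. This deterministic $h$, together with $H=0$, solves \eqref{h} and vanishes on $G_0$. By \eqref{dual}, $\partial_\tau\Phi|_{\tau=0}=\iint_Q\xi\cdot h$ for all controls and every deterministic $\xi$. Since $h\ne0$, some $\xi\in C_c^\infty(Q;\R^n)$ makes this integral equal to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
By Theorems~\ref{T1} and~\ref{T2}, (i) implies (ii) and (iv). Statement (ii) implies (iii), by continuity in time. If (i) fails, then after relabelling $\mathcal E$ contains $1\to2\to1$ or $1\to2\to3$. Complete the corresponding system of Theorem~\ref{T3} with uncoupled heat equations. For the added components, take $q_i=h_i=0$, $\cO_i=\omega_*$ and $\cO_i'=\emptyset$. The resulting system is admissible and violates both (iii) and (iv).
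\end{proof}

\end{document}
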